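# Worst case leaks against binary traitor tracing codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Furon and Pérez-Freire showed that the rate of a binary probabilistic traitor tracing code falls from order $1/c^2$ to an exponentially small value when the $c$ colluders learn the secret time-sharing sequence. This paper determines what happens when they learn only $\ell$ nats about the secret, through a function of their choice that the decoder does not know. Let $c\to\infty$, with a number $n$ of users superpolynomial in $c$, with $\ell$ proportional to $c\ln n$, and with a fixed error probability $\epsilon$. Among all codes whose codewords are i.i.d. given the secret, the shortest length is
$$(2+o(1))\,c\,\big(\sqrt{c\ln n}+\sqrt{\ell}\big)^2 .$$
If the leak may also depend on the whole codebook, and $\epsilon<1/2$, the shortest length of a bias-based code is
$$(2+o(1))\,c\min_{0<b\le\epsilon}\Big(\frac{c\ln n}{1-b}+\frac{\ell}{b}\Big),$$
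and no binary code is shorter by more than a factor $2+o(1)$. The Tardos code reaches both lengths with single-user scores.

## I. Introduction

A distributor sells a content to $n$ buyers and hides a codeword of $m$ bits in each copy. Up to $c$ buyers pool their copies and assemble a pirated one. From the sequence found in this forgery, the distributor must name one of them.

Boneh and Shaw [2] formalized this problem. Tardos [3] solved it with length $O(c^2\ln(n/\epsilon))$, by drawing the symbols at each index $i$ with a secret bias $p_i$. Information-theoretic analyses [4]–[6] and better score functions [7], [8] later brought the length down to about $2c^2\ln n$.

These results assume that the colluders know nothing of the secret beyond what their own codewords reveal. Furon and Pérez-Freire [1] asked how much this assumption is worth. Their Class-C colluders are the usual ones, and the rate against them is of order $1/c^2$. Their Class-D colluders know every $p_i$, and the best rate in the mutual information game is then $1/(c2^{c-1})$ bits. Secrecy is therefore essential. This comparison does not say how much of the secret can be lost safely, or whether another code would be more tolerant.

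We answer both questions. First, we let an informant pass $\ell$ nats about the secret to the colluders, and we find the shortest length, including its leading constant (Theorem 1). A leak of $c\ln n$ nats, the size of a list of the colluders' names, multiplies the length by four. For polynomial lengths beyond $c^2\ln c$, little more than $1/(2c)$ nats per symbol let almost all coalitions produce the very same forgery (Proposition 4).

Second, we let the informant read the whole codebook. He can then help the colluders to frame innocent users. For small $\epsilon$, each leaked nat now costs about $2c/\epsilon$ symbols (Theorem 2).

To our knowledge, the length required under a bounded arbitrary leak was not known, even in order of magnitude. The closest works, and the ideas that we borrow, are the following.

- The bounded leakage model comes from cryptography, see for instance [9]. Protecting the biases is a concern of asymmetric fingerprinting [10]. Codes that withstand queries to the tracing algorithm, a particular kind of leak, appear in [11].
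- Our score is a variant of those designed against the interleaving attack in [7], [8]. The leak-free value $2c^2\ln n$ belongs to [6]–[8]. Lemma 1 is an exponential counterpart, with a sharp constant, of the integration by parts behind [3] and the fingerprinting lemma of [12].
- Our attacks compress the leak by using the colluders' codewords as side information. This is Wyner–Ziv coding [13], carried out with the Poisson matching of Li and Anantharam [14]. The gain from a smooth rounding is akin to that of [15]. The law of our thresholds is the two-sided power distribution [16].

Section II gives the model and states the two theorems. Section III presents the decoder and Section IV the attacks. The longer proofs are in the appendices.

## II. Model

### A. Notation

Logarithms are natural and information is measured in nats. We write $[n]=\{1,\dots,n\}$. The letters $a$ and $b$ always denote positive numbers with $a+b=1$. "W.h.p." means with probability $1-o(1)$.

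### B. Binary codes

A *code* consists of a random secret $K$, random codewords $X_1,\dots,X_n\in\{0,1\}^m$, and a decoder. The joint law of the secret and the codewords is public. The decoder sees $K$, all the codewords and the pirated sequence $Y$. It accuses one user, possibly at random.

- In a *time-sharing code*, the codewords are i.i.d. given $K$, with an arbitrary law $\nu_K$ on $\{0,1\}^m$.
- In a *bias-based code*, $\nu_K$ is moreover a product of Bernoulli laws. Their parameters $p_1,\dots,p_m$ have an arbitrary joint law.
- In the *Tardos code*, $K=(p_1,\dots,p_m)$ and the $p_i$ are i.i.d. with density $1/(\pi\sqrt{p(1-p)})$. We use no cut-off.

### C. Collusion process

*1) Mathematical model.* An attack consists of a nonempty coalition $C\subset[n]$ with $|C|\le c$, a leak $W$ taking at most $e^\ell$ values, and a forging rule $Y=y(W,X_C)$. For every value of its arguments, the rule obeys the marking assumption: where all the colluders hold the same symbol, it outputs that symbol.

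An attack may use randomness that is independent of the code, shared by the informant and the colluders, and hidden from the decoder. This includes a random choice of $C$. Randomness is only a convenience, since against a given code it can be fixed at its best value.

A code has *error at most $\epsilon$* against a class if, for every attack in the class, the accused user is outside $C$ with probability at most $\epsilon$.

*2) Classes of colluders.*

- *Class-D($\ell$).* The leak is any function of $K$ and $X_C$. This covers questions that the colluders choose adaptively. The leak is *oblivious* if it depends on neither $C$ nor $X_C$. The value $\ell=0$ is the setting of Class-C in [1], and an unlimited $\ell$ is that of Class-D, without the restriction to memoryless attacks.
- *Class-E($\ell$).* The leak is any function of $K$ and of all the codewords.

### D. Shortest lengths

Let $m_D$ be the shortest length of a time-sharing code with error at most $\epsilon$ against Class-D($\ell$). Against Class-E($\ell$), let $m_E$ be the shortest length of an arbitrary code, and $m_E^{\rm bias}$ that of a bias-based code. Both theorems concern the regime
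$$c\to\infty,\qquad \frac{\ln n}{\ln c}\to\infty,\qquad \ell=\lambda c\ln n,\qquad \lambda>0\text{ and }\epsilon\text{ fixed}. \tag{1}$$
There is no upper restriction on $n$.

**Theorem 1.** *In the regime (1), for $0<\epsilon<1$,*
$$m_D=(2+o(1))(1+\sqrt\lambda)^2\,c^2\ln n .$$
*At any fixed fraction, smaller than one, of this length, an oblivious leak makes every time-sharing code err with probability $1-o(1)$.*

In terms of the rate $R=(\ln n)/m$, the boundary is $\sqrt{2c^2R}+\sqrt{2c\ell/m}=1$.

**Theorem 2.** *In the regime (1), for $0<\epsilon<1/2$,*
$$m_E^{\rm bias}=(2+o(1))\,\mu^*c^2\ln n,\qquad \mu^*=\min_{0<b\le\epsilon}\Big(\frac1{1-b}+\frac\lambda b\Big),$$
*and*
$$m_E\ \ge\ (2-o(1))\max\big\{(1+\sqrt\lambda)^2,\ \lambda/\epsilon\big\}\,c^2\ln n\ \ge\ \big(\tfrac12-o(1)\big)\,m_E^{\rm bias}.$$

## III. The simple decoder

This section uses the Tardos code. It assumes only that $c$ exceeds an absolute constant.

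### A. The score

Let $\gamma=2\ln\ln c/\ln c$. For $0<p<1$, define
$$u(p)=\frac{1-3\gamma}{c}\max\Big\{p,\frac1{2c}\Big\}^{\gamma-1},\qquad \psi_p(t)=\ln(1-p+pe^t)-pt .$$
Let $v(p)=u(p)$ if $p>1/(2c)$, and $v(p)=3u(p)$ otherwise.

For a sequence $y$, let $q_i\in\{p_i,1-p_i\}$ be the probability of the symbol $y_i$. The score of user $j$, with parameter $a$, is
$$S_j(y)=\sum_{i=1}^m\Big[a\,v(q_i)\big(\mathbf 1\{X_j(i)=y_i\}-q_i\big)-\psi_{q_i}\big(a\,v(q_i)\big)\Big].$$
By the definition of $\psi$, every fixed $y$ satisfies
$$\mathbb E\big[e^{S_j(y)}\mid K\big]=1. \tag{2}$$
This controls the innocent users. The next lemma controls the coalition. Put $M=(1-8\gamma)\,m/(2c)$.

**Lemma 1.** *Let $1\le|C|\le c$, and let $y$ obey the marking assumption for the codewords $x_C$. For every $a\in(0,1)$,*
$$\mathbb E\Big[\exp\Big(-\frac ba\sum_{j\in C}S_j(y)\Big)\ \Big|\ X_C=x_C\Big]\le e^{-bM}.$$

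*Proof.* See Appendix A. ∎

### B. Colluders Class-D($\ell$)

**Proposition 1.** *Let $t=\ln(2n/\epsilon)$. If*
$$M\ge \frac{ct}{a}+\frac{\ell+\ln(2/\epsilon)}{b},$$
*then accusing the user with the highest score has error at most $\epsilon$ against Class-D($\ell$).*

*Proof.* Fix the randomness of the attack. Given $K$, the innocent codewords are independent of $Y$. By (2) and Markov's inequality, some innocent score reaches $t$ with probability at most $\epsilon/2$.

For each fixed value $w$, Lemma 1 applies to $y_w=y(w,X_C)$ and gives
$$\Pr\Big[\sum_{j\in C}S_j(y_w)\le ct\Big]\le e^{bct/a-bM}\le\frac\epsilon2\,e^{-\ell}.$$
By a union bound over $w$, some colluder has $S_j(Y)>t$, except with probability $\epsilon/2$. ∎

For the best $a$, the condition reads $M\ge\big(\sqrt{ct}+\sqrt{\ell+\ln(2/\epsilon)}\big)^2$. This proves the upper bound of Theorem 1.

The decoder itself can play the informant. Suppose that the colluders first submit $q$ trial sequences adaptively. Each time, they are told the top scorer if his score reaches $t$, and nobody otherwise. Proposition 1 then holds with $\ell=q\ln(c+1)$ and $t=\ln(2n(q+1)/\epsilon)$.

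To see this, consider the game in which the answers are computed from the colluders' scores alone. These answers form a Class-D($\ell$) leak. Except with probability $\epsilon/2$, no innocent reaches $t$ on any of the $q+1$ sequences of this game, and it then coincides with the real one.

### C. Colluders Class-E($\ell$)

The informant can now raise the score of an innocent user above all the others. However, the total by which he can raise innocent scores is limited by $\ell$. We therefore accuse at random.

**Proposition 2.** *Let $0<\delta<1$ and*
$$M\ge\frac{c\ln n}{a}+\frac{\ell+\ln(e/\delta)}{b}.$$
*Accuse user $j$ with probability proportional to $s_j=\ln(1+e^{S_j(Y)}/n)$. The error against Class-E($\ell$) is at most $b+\delta$.*

*Proof.* Fix the randomness of the attack and a value $w$. For the sequence $y_w$, let $I_w=\sum_{j\notin C}s_j$ and $G_w=\sum_{j\in C}s_j$. By (2) and independence,
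$$\mathbb E[e^{I_w}\mid K,X_C]\le(1+1/n)^n\le e .$$
Moreover $G_w\ge\sum_{j\in C}S_j(y_w)-c\ln n$. Lemma 1 gives
$$\mathbb E\,e^{I_w-(b/a)G_w}\le e^{1+(b/a)c\ln n-bM}\le\delta e^{-\ell}.$$
Hence, with probability at least $1-\delta$, every $w$ satisfies $I_w<(b/a)G_w$. On this event an innocent is accused with probability $I_W/(I_W+G_W)<b$. ∎

Take $\delta=1/c$, and take $b$ smaller by $1/c$ than the minimizer in $\mu^*$. This proves the upper bound of Theorem 2.

## IV. The worst case attacks

Appending constant symbols to a code changes neither its family nor its error. It is therefore enough to defeat codes of length $m=\lfloor2\mu c^2\ln n\rfloor$, for each fixed $\mu$ below the claimed threshold.

### A. Colluders Class-D($\ell$)

We begin with a heuristic. The average $\hat p$ of the colluders' codewords estimates $p$ with an error of order $c^{-1/2}$. Suppose that they could output a '1' with probability $a\hat p_i+bp_i$. Each of them would leave about $a^2m/(2c^2)$ nats of evidence, which is harmless below $\ln n$. This law is at divergence about $b^2m/(2c)$ from the interleaving law, which they can sample unaided. That divergence should be the size of the leak.

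The next proposition achieves these two values for every time-sharing code, with an informant who never sees the colluders' codewords. A *random coalition* consists of $c$ independent uniform users.

**Proposition 3.** *Fix $A>1$ and $a\in(0,1)$. Let $c\to\infty$, $m/(c^2\ln c)\to\infty$ and $n/c^2\to\infty$. Against every time-sharing code, a random coalition has an attack with an oblivious leak of at most $Ab^2m/(2c)$ nats such that*
$$\Pr[\text{a colluder is accused}]\le o(1)+\frac1n\exp\Big(\frac{Aa^2m}{2c^2}\Big).$$
*The same holds against an arbitrary code, with a leak that depends on the codebook.*

*Proof.* See Appendix C-A. ∎

Given $\mu<(1+\sqrt\lambda)^2$, choose $A>1$ with $A\mu<(1+\sqrt\lambda)^2$, and take $a=1/(1+\sqrt\lambda)$. Then $A\mu b^2<\lambda$ and $A\mu a^2<1$. The leak is within the budget and the error tends to one. This completes Theorem 1. It also gives the bound $(1+\sqrt\lambda)^2$ in Theorem 2.

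In the limiting case $a=0$, the forgery no longer depends on who makes it.

**Proposition 4.** *Under the assumptions of Proposition 3, suppose also that $m\le c^{O(1)}$. For every time-sharing code there are a sequence $Y^*(K)$ and a leak $W(K)$ of at most $Am/(2c)$ nats such that a random coalition forges exactly $Y^*(K)$ w.h.p.*

*Proof.* See Appendix C-B. ∎

### B. Colluders Class-E($\ell$)

The informant now mixes innocent *decoys* into the forgery, so that they play the same role as the colluders. He need not say who the decoys are. For bias-based codes, his freedom in choosing them saves up to $\ln n$ nats per decoy.

**Proposition 5.** *Fix $A>1$, $\mu>0$ and $b\in(0,1/2)$. Let $c\to\infty$, $\ln n/\ln c\to\infty$ and $m=\lfloor2\mu c^2\ln n\rfloor$. There is a Class-E attack causing an error of at least $b-o(1)$, whose leak is at most*

1. *$A\mu b\cdot c\ln n$ nats, against an arbitrary code;*
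2. *$\max\{A\mu b^2,\ A\mu b-b/a\}\cdot c\ln n$ nats, against a bias-based code.*

*Proof.* See Appendix C-C. ∎

We can now finish Theorem 2. Item 1, with $b$ slightly above $\epsilon$, excludes every $\mu<\lambda/\epsilon$.

The function $1/(1-b)+\lambda/b$ decreases up to $b^*=\sqrt\lambda/(1+\sqrt\lambda)$, where it takes its minimum $(1+\sqrt\lambda)^2$. If $\epsilon\ge b^*$, Proposition 3 already matches the upper bound, for all codes.

Let $\epsilon<b^*$ and $\mu<\mu^*$. Choose $b\in(\epsilon,\min\{b^*,1/2\})$ and $A>1$ with $A\mu<1/a+\lambda/b$. Then $A\mu b-b/a<\lambda$. Since $b^2\le\lambda a^2$, we also have $A\mu b^2<b^2/a+\lambda b\le\lambda$. Item 2 therefore gives an error above $\epsilon$ within the budget. Finally, $\mu^*\le(1+\sqrt\lambda)+\lambda/\epsilon$ in this case, which gives the last inequality of the theorem.

## V. Conclusion

The bad news is that the secret of a traitor tracing code is much more fragile than its size suggests. In the regime (1), a leak of $1/(2c)$ nats per symbol defeats every time-sharing code. If the codebook can leak as well, the length of every code grows at least like $c\ell/\epsilon$, so very small error probabilities become expensive.

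The good news is that the Tardos code needs no modification. With a suitable score, it is optimal to first order among time-sharing codes against Class-D($\ell$), and among bias-based codes against Class-E($\ell$).

Our attacks use exponential search, and our $o(1)$ terms vanish slowly. We have not closed the factor of at most two for arbitrary codes in Theorem 2. We have also not determined the length needed when the distributor knows which function has leaked.

## Appendix A. Proof of the lemma about the decoder

Given $X_C$, the biases are independent, so it is enough to treat one index. Let $k=|C|$. Let $\sigma\ge1$ be the number of colluders holding the symbol $y_i$, and let $p$ be the probability of that symbol. The posterior density of $z=\ln(p/(1-p))$ is
$$\rho(z)\propto e^{(\sigma+1/2)z}(1+e^z)^{-k-1}.$$
The index contributes $s=av(\sigma-kp)-k\psi_p(av)$ to the total score of the coalition.

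The function $u$ is bounded, continuous and nonincreasing in $z$. Hence $z\mapsto z-bu$ is an increasing, piecewise smooth bijection of $\mathbb R$. With $\dot u=du/dz$, a change of variables gives
$$\mathbb E\,e^\Delta=1,\qquad\text{where }\ \Delta=\ln\frac{\rho(z-bu)(1-b\dot u)}{\rho(z)} .$$
Put $\Gamma=\Delta/b+s/a$, so that $e^{-bs/a}=e^{\Delta-b\Gamma}$. It suffices to prove that $\Gamma\ge(1-8\gamma)/(2c)$ for every $p\ne1/(2c)$. Expanding,
$$\Gamma=(v-u)(\sigma-kp)-u\big(\tfrac12-p\big)+\frac{\ln(1-b\dot u)}b-\frac{k\psi_p(av)}a-\frac{(k+1)\psi_p(-bu)}b .$$

We have $\psi_p(0)=\psi_p'(0)=0$ and $0\le\psi_p''(t)\le p(1-p)e^{|t|}$. As $a+b=1$ and $u\le v$, the last two terms together are at least
$$-\tfrac12(c+1)\,p(1-p)\,v^2e^v .$$
Note also that $u\le2c^{-\gamma}=2/\ln^2c=o(\gamma)$.

*Case $p<1/(2c)$.* Here $\dot u=0$ and $v=3u$. The marking assumption gives $\sigma-kp\ge1/2$. Thus $\Gamma\ge u/2-O(u^2)$. This exceeds $1/(2c)$, because $u$ is of order $1/\ln^2c$ on this range.

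*Case $p>1/(2c)$.* Here $v=u$, $-\dot u=(1-\gamma)(1-p)u$ and $cpu=(1-3\gamma)p^\gamma$. Using $b^{-1}\ln(1+bx)\ge x-x^2/2$ for $x\ge0$,
$$\Gamma\ge\frac u2\Big[1-2\gamma-u-\big(1+\tfrac1c\big)e^u(1-3\gamma)p^\gamma(1-p)\Big]\ge\frac u2(1-3\gamma)\big[1-p^\gamma(1-p)\big]$$
for large $c$. Substituting the value of $u$,
$$2c\,\Gamma\ge(1-3\gamma)^2\Big[1+(1-p^\gamma)\big(p^{\gamma-1}-1-p^\gamma\big)\Big].$$
If $p\le1/4$, then $p^{\gamma-1}\ge2$ and the bracket is at least $1$. If $p>1/4$, then $1-p^\gamma\le2\gamma$ and the bracket is at least $1-2\gamma$. In both cases $2c\Gamma\ge1-8\gamma$. ∎

## Appendix B. Tools for the attacks

From now on $c\to\infty$ and $m/(c^2\ln c)\to\infty$. Fix $\eta>0$ with
$$A_0:=\eta+(1+\eta)^2<A .$$
All estimates are uniform in the code, the secret and the index. Put
$$\Lambda=\ln^2c,\qquad \theta=\max\big\{1/\ln c,\ (c^2\ln c/m)^{1/2}\big\}.$$
Then $\theta\to0$ and $(\ln c)/\theta=o(m/c^2)$.

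Call $G'\in(0,1)$ *close* to $G\in(0,1)$ if $G'/G$ and $(1-G')/(1-G)$ are both $1+o(1)$. The log-likelihood ratio $r$ of two Bernoulli laws with close parameters is $o(1)$, and
$$\mathbb E\,r^2=(1+o(1))\frac{(G-G')^2}{G(1-G)}. \tag{3}$$

### A. A smooth version of interleaving

**Lemma 2.** *There are a constant $\tau>0$ and increasing functions $g=g_c:[0,1]\to(0,1)$ with the following properties, where $J(p)=(1+\eta)^2/\max\{p(1-p),\tau\}$.*

1. *$\ln g$ and $\ln(1-g)$ are $\Lambda$-Lipschitz, and $|g''|\le\Lambda^2\min\{g,1-g\}$.*
2. *$g\le e^{-\Lambda\tau}$ on $[0,\tau]$, and $1-g\le e^{-\Lambda\tau}$ on $[1-\tau,1]$.*
3. *If $z,z'$ are within $c^{-1/5}$ of $p$, then $g(z)$ and $g(z')$ are close to $g(p)$, and*
$$\frac{(g(z)-g(z'))^2}{g(p)(1-g(p))}\le(1+o(1))\,J(p)\,(z-z')^2 .$$

*Proof.* Let $\phi(p)$ be $\frac\pi4+(1+\eta)(\arcsin\sqrt p-\frac\pi4)$, clipped to $[0,\frac\pi2]$. Let $g_0=\sin^2\phi$, extended to $\mathbb R$ by $0$ and $1$. For some $\tau\in(0,1/4)$, $g_0$ equals $0$ below $2\tau$ and $1$ above $1-2\tau$. Thus $g_0'^2\le Jg_0(1-g_0)$.

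Let $g=g_0*\kappa$, with $\kappa(x)=\frac\Lambda2e^{-\Lambda|x|}$. The Lipschitz bounds are inherited from $\ln\kappa$, and item 2 follows from the tails of $\kappa$. We have $g''=\Lambda^2(g-g_0)$. The monotonicity of $g_0$ gives $g_0\le2g$ and $1-g_0\le2(1-g)$, which completes item 1.

The function $J$ is Lipschitz and bounded below. By Cauchy–Schwarz and concavity,
$$g'^2\le(J*\kappa)\cdot\big((g_0(1-g_0))*\kappa\big)\le(1+o(1))\,J\,g(1-g).$$
Item 3 follows from the mean value theorem and item 1, since $\Lambda c^{-1/5}\to0$. ∎

For $p\in[0,1]^m$ we use the Euclidean norm $\|z\|_p^2=\frac1m\sum_iJ(p_i)z_i^2$. It is $O(1)$ on $[-1,1]^m$. Any random binary sequence $X$ with mean $p$ satisfies
$$\mathbb E\|X-p\|_p^2\le(1+\eta)^2. \tag{4}$$

### B. Likelihood ratios and the size of the leak

**Lemma 3.** *(i) If $r=\ln(P/Q)$ satisfies $|r|\le\delta$, then $\mathbb E_Pe^{\theta r}\le1+\frac12\theta(1+\theta)e^\delta\,\mathbb E_Pr^2$.*

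*(ii) Let $P,Q$ be product laws with $m$ factors, whose log-likelihood ratios satisfy $|r_i|\le\Lambda$. Suppose that, outside a set of at most $m/c^3$ indices, $r_i=o(1)$ uniformly and the $\mathbb E_Pr_i^2$ sum to at most $D$. Then, with $P$-probability at least $1-c^{-2}$,*
$$\ln(P/Q)\le(1+o(1))D/2+o(m/c^2).$$

*Proof.* Taylor's formula gives $e^{\theta r}+\theta e^{-r}\le1+\theta+\frac12e^\delta(\theta^2+\theta)r^2$, and $\mathbb E_Pe^{-r}=1$. This is (i). For (ii), multiply these bounds and apply Markov's inequality. The additive error is $\Lambda m/c^3+2(\ln c)/\theta$. ∎

The next lemma is a form of the Poisson matching lemma [14].

**Lemma 4.** *The informant knows a positive density $P$ and the colluders know a positive density $Q$, with respect to a fixed finite measure. Using shared randomness, the informant can draw $T\sim P$ and send a message in $[L]$, from which the colluders compute $\hat T$ with*
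$$\Pr[\hat T\ne T\mid T]\le\frac{P(T)}{L\,Q(T)} .$$

*Proof.* They share a Poisson process of points $(t,s,w)$. Its intensity is the product of the fixed measure, the Lebesgue measure on $(0,\infty)$ and the uniform law on $[L]$.

The informant selects the point minimizing $s/P(t)$ and sends its mark $w$. Its first coordinate $T$ has law $P$, and the minimum $E$ is exponential with mean one and independent of $T$. Among the points with this mark, the colluders select the one minimizing $s/Q(t)$.

Given the informant's point, the other points form the original process restricted to $\{s/P(t)>E\}$. The expected number of them that the colluders prefer is therefore at most $E\,P(T)/(LQ(T))$. ∎

### C. Handling arbitrary codeword laws

In a general code, some codewords are more conspicuous than others. The next lemma gives them less weight.

**Lemma 5.** *There is a family of $e^{o(m/c)}$ functions on $\{0,1\}^m$, with values between two positive constants, with the following property. For every law $\nu$, the family contains a function $\omega$ such that, with*
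$$p=\frac{\mathbb E_\nu[\omega(X)X]}{\mathbb E_\nu\omega},\qquad \xi(x)=\frac{\omega(x)}{\mathbb E_\nu\omega}\,(x-p),$$
*we have $\|\xi(x)\|_p^2\le A_0+o(1)$ outside a set of $\nu$-measure $o(1/c)$.*

*Proof.* For $z\in[0,1]^m$ put $\omega_z(x)=(\eta+\|x-z\|_z^2)^{-1/2}$. By Brouwer's theorem, the continuous map $z\mapsto\mathbb E_\nu[\omega_z(X)X]/\mathbb E_\nu\omega_z$ has a fixed point $z$. The law $\nu'$ proportional to $\omega_z\nu$ has mean $z$. By Jensen's inequality and (4),
$$(\mathbb E_\nu\omega_z)^{-2}=(\mathbb E_{\nu'}\omega_z^{-1})^2\le\mathbb E_{\nu'}\omega_z^{-2}\le A_0 .$$
Since $\omega_z(x)\|x-z\|_z\le1$, the function $\omega_z$ satisfies the required bound for every $x$.

It remains to shorten its description. Round $z$ to multiples of $1/c$, and replace the average over $m$ indices in $\|x-z\|_z^2$ by an average over $\lceil\sqrt c\rceil$ independent uniform indices. By Hoeffding's inequality, for each $x$ the error exceeds $c^{-1/8}$ with probability $e^{-\Omega(c^{1/4})}$.

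Some choice of indices therefore yields a function $\omega=\omega_z+o(1)$ outside a set of $\nu$-measure $o(1/c)$. Consequently $\mathbb E_\nu\omega=\mathbb E_\nu\omega_z+o(1)$ and $\max_i|p_i-z_i|=o(1)$. The bound follows because $J$ is Lipschitz. There are at most $(m(c+1))^{\lceil\sqrt c\rceil}=e^{o(m/c)}$ such functions. ∎

Correlations between indices may also keep the colluders' estimation error from concentrating. A slight change of weights removes this difficulty.

**Lemma 6.** *Let $\xi_1,\dots,\xi_N$, with $c\le N\le2c$, be i.i.d. centered vectors of norm $O(1)$ in a Euclidean space. Let $Z=\sum_j\alpha_j\xi_j$, with deterministic $\alpha_j=O(1/c)$. W.h.p. there are $\beta_1,\dots,\beta_c$ with $c\max_j|\beta_j|=o(c^{-1/5})$ and*
$$\Big\|Z-\sum_{j\le c}\beta_j\xi_j\Big\|^2\le\mathbb E\|Z\|^2+o(1/c).$$

*Proof.* Let $\Sigma$ be the covariance operator of $\xi_1$. Split $Z=Z'+Z''$, where $Z'$ is the projection on the eigenspaces with eigenvalue at least $c^{-1/4}$.

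Expand $\|Z''\|^2$ over the unordered pairs $\{j,j'\}$, including $j=j'$. The terms are uncorrelated. The diagonal ones have variance $O(c^{-4})$, and the others have variance $O(c^{-4}\cdot c^{-1/4}\operatorname{tr}\Sigma)$. The total variance is $o(c^{-2})$, so $\|Z''\|^2\le\mathbb E\|Z\|^2+o(1/c)$ w.h.p.

Let $\hat\Sigma=\frac1c\sum_{j\le c}\xi_j\otimes\xi_j$. Both $\|Z\|$ and the Frobenius norm of $\hat\Sigma-\Sigma$ have second moment $O(1/c)$. W.h.p. they are at most $c^{-1/2}\ln c$.

Let $h$ solve $\Sigma h=Z'$ within the same eigenspaces, so that $\|h\|\le c^{-1/4}\ln c$. Take $\beta_j=\langle h,\xi_j\rangle/c$. Then $\sum_j\beta_j\xi_j-Z'=(\hat\Sigma-\Sigma)h$, whose norm is at most $c^{-3/4}\ln^2c=o(c^{-1/2})$. ∎

The colluders do not know the $\beta_j$, but they can try all of them. Let $\mathcal L$ be the set of convex combinations of their codewords whose coefficients are multiples of $c^{-3}$. Every convex combination is within $c^{-2}$, in each coordinate, of a member of $\mathcal L$. Moreover
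$$\ln|\mathcal L|=O(c\ln c)=o(m/c). \tag{5}$$

## Appendix C. Proofs of the propositions about the attacks

### A. Proof of Proposition 3

Let $U_1,\dots,U_c$ be the random users and $x_j=X_{U_j}$. For a time-sharing code, take $\nu=\nu_K$. The users are distinct w.h.p., and the $x_j$ are then i.i.d. with law $\nu$ given $K$. For an arbitrary code, let $\nu$ be the empirical law of the codebook. The $x_j$ are then i.i.d. with law $\nu$ given the code. In both cases the informant uses only $\nu$.

*Step 1: weights.* The informant sends the function $\omega$ of Lemma 5, at a cost of $o(m/c)$ nats. Let $p$ and $\xi$ be as in that lemma, and write $\|\cdot\|=\|\cdot\|_p$. Put $w_j=\omega(x_j)/\mathbb E_\nu\omega$ and $\xi_j=\xi(x_j)$. The colluders can compute
$$\hat p=\frac{\sum_jw_jx_j}{\sum_jw_j}=p+\frac{\sum_j\xi_j}{\sum_jw_j}.$$
Let $\hat p^{(j)}$ be the same weighted average without $x_j$.

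Call an index *regular* if $|\hat p_i-p_i|\le c^{-1/4}$. The $\xi_j$ are centered with bounded coordinates, so an index is irregular with probability $e^{-\Omega(\sqrt c)}$. W.h.p. the following statements all hold.

(a) At most $m/c^3$ indices are irregular.

(b) $\|\hat p-\hat p^{(j)}\|^2\le(A_0+o(1))/c^2$ for every $j$.

(c) Some $\tilde p\in\mathcal L$ satisfies $\|\tilde p-p\|^2\le(A_0+o(1))/c$ and $\max_i|\tilde p_i-\hat p_i|=o(c^{-1/5})$.

Statement (a) is Markov's inequality. For (b), use
$$\hat p-\hat p^{(j)}=\frac{\xi_j-w_j(\hat p-p)}{\sum_{j'\ne j}w_{j'}} .$$
W.h.p. $\sum_jw_j=(1+o(1))c$, $\|\hat p-p\|=o(1)$, and every $\|\xi_j\|^2\le A_0+o(1)$. For (c), apply Lemma 6 to $Z=\frac1c\sum_j\xi_j$. Average the $x_j$ with weights proportional to $(1/c-\beta_j)w_j$, and round to $\mathcal L$.

At a regular index, $\hat p_i$, $\hat p^{(j)}_i$ and $\tilde p_i$ are thus all within $c^{-1/5}$ of $p_i$.

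*Step 2: thresholds.* For $G\in(0,1)$, consider the following density on $(0,1)$ and its distribution function:
$$\pi_G(t)=a\max\Big\{\frac Gt,\frac{1-G}{1-t}\Big\}^b,\qquad F_G(t)=\begin{cases}G^bt^a,&t\le G,\\ 1-(1-G)^b(1-t)^a,&t\ge G.\end{cases}$$
The value $F_G(t)$ lies between $t$ and $G$. If $t$ is close to $G$, then $\pi_G(t)=a+o(1)$.

The ratio $r=\ln(\pi_G/\pi_{G'})$ equals $b\ln\frac G{G'}$ to the left of both $G$ and $G'$, and $b\ln\frac{1-G}{1-G'}$ to their right. These two ranges have $\pi_G$-probability at most $G$ and $1-G$. On the remaining interval, whose probability is at most $|G-G'|$, the ratio lies between these two values. Hence, when $G'$ is close to $G$,
$$r=o(1),\qquad \mathbb E_{\pi_G}r^2\le(1+o(1))\,b^2\,\frac{(G-G')^2}{G(1-G)}. \tag{6}$$

Let $P_z=\prod_i\pi_{g(z_i)}$. Apply Lemma 4 with $P=P_p$ and $Q=|\mathcal L|^{-1}\sum_{z\in\mathcal L}P_z$. Each factor of $P_p/P_{\tilde p}$ has a logarithm bounded by $\Lambda$ in absolute value. By (a), (c), (5), (6) and Lemmas 2 and 3, w.h.p.
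$$\ln\frac{P(T)}{Q(T)}\le\ln|\mathcal L|+\ln\frac{P_p(T)}{P_{\tilde p}(T)}\le(A_0b^2+o(1))\frac m{2c}.$$
Since $A_0<A$, the colluders recover $T$ w.h.p. with a total leak of at most $Ab^2m/(2c)$ nats.

*Step 3: the forgery.* Let $Y_i^*=\mathbf 1\{T_i<g(\hat p_i)\}$. The colluders compute this sequence from $\hat T$, and correct it wherever it violates the marking assumption.

Given the code and the users, $T$ has law $P_p$. So $Y^*$ has the product law $V$ with parameters $F_{g(p_i)}(g(\hat p_i))$. If all the colluders hold '0' at a regular index, then $p_i\le\tau$, and $Y_i^*=1$ with probability at most $e^{-\Lambda\tau}$. The symbol '1' is symmetric. The expected number of violations by $Y^*$ is therefore at most
$$m\big(e^{-\Lambda\tau}+e^{-\Omega(\sqrt c)}\big). \tag{7}$$
W.h.p. the forgery $Y$ thus lies in the Hamming ball $B(Y^*)$ of radius $m/c^3$. This ball has size $|B|=e^{o(m/c^2)}$.

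*Step 4: no colluder is found.* Define $V_j$ like $V$, with $\hat p^{(j)}$ in place of $\hat p$. It does not depend on $U_j$.

At a regular index, the parameters of $V$ and $V_j$ are close to $g(p_i)$, and they differ by $(a+o(1))|g(\hat p_i)-g(\hat p_i^{(j)})|$. At every index they lie in $[g(0),g(1)]$, so the log-likelihood ratio is bounded by $\Lambda$. By (a), (b), (3), Lemmas 2 and 3, and a union bound over $j$, w.h.p.
$$V(Y^*)\le e^HV_j(Y^*)\ \text{ for all }j,\qquad H=(A_0a^2+o(1))\frac m{2c^2}. \tag{8}$$

Fix the secret, the codebook and the users other than $U_j$. Let $D(u\mid y)$ be the probability that the decoder accuses $u$ on seeing $y$. The probability that (8) holds, $Y\in B(Y^*)$ and $U_j$ is accused is at most
$$\frac1n\sum_{u\in[n]}\sum_{y^*}e^HV_j(y^*)\sum_{y\in B(y^*)}D(u\mid y)=\frac{e^H|B|}n .$$
Summing over $j$ proves the proposition, since $c|B|=e^{o(m/c^2)}$ and $A_0<A$. ∎

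### B. Proof of Proposition 4

Keep Step 1. In Step 2, let $P_z$ be the product of the Bernoulli laws with parameters $g(z_i)$, and use (3) in place of (6). With at most $Am/(2c)$ nats, the colluders recover w.h.p. a sequence $Y^*\sim P_p$. This sequence depends only on $K$ and on the Poisson process.

The bound (7) still holds, and it tends to zero when $m\le c^{O(1)}$. Hence $Y=Y^*$ w.h.p. It remains to fix the Poisson process at a value for which this probability is at least its average. ∎

### C. Proof of Proposition 5

*Step 1: an ideal experiment.* Let $N=\lceil c/a\rceil$, which is less than $2c$ for large $c$. Put $d=N-c$ and $n'=\lfloor n/N\rfloor$.

Choose at random $N$ disjoint pools of $n'$ users, indexed by $\mathbb Z_N$, and a uniform user $U_j$ in each pool. Let $\bar z$ be the average of their $N$ codewords. Draw independent bits $Y_i^*$ with parameters $g(\bar z_i)$.

An *arc* is a set of $c$ consecutive elements of $\mathbb Z_N$. If the users of some arc all hold the same symbol at index $i$, let $Y_i$ be that symbol. This is unambiguous because any two arcs meet. Otherwise let $Y_i=Y_i^*$.

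The coalition is an independent uniform arc, and the other $d$ users are the decoys. The sequence $Y$ obeys the marking assumption for every arc. The code, the users $U_j$ and $Y$ are jointly independent of the chosen arc. Hence any decoder accuses a colluder with probability at most $c/N\le a$.

For a bias-based code, let $p$ be the sequence of biases. The $N$ codewords are i.i.d. with mean $p$, given $K$. For an arbitrary code, let $p$ be the average of the codebook. The same is then true given the code, up to a total variation distance of $N^2/n=o(1)$.

If $p_i>\tau/2$, some arc holds only '0's with probability at most $N(1-\tau/2)^c$. If $p_i\le\tau/2$, then $Y_i^*=1$ with probability at most $e^{-\Omega(c)}+e^{-\Lambda\tau}$. The other symbol is symmetric. So $Y$ and $Y^*$ differ in at most $m/c^3$ indices w.h.p., and the informant can send these indices with $o(m/c)$ nats.

It remains to convey $Y^*$ by Lemma 4. The colluders enforce the marking assumption on whatever they decode, which changes nothing when they have recovered $Y$. Label their arc $1,\dots,c$, and write $x_j=X_{U_j}$ and $\hat p=\frac1c\sum_{j\le c}x_j$. Let $P_z$ be the product of the Bernoulli laws with parameters $g(z_i)$.

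*Step 2: arbitrary codes.* The informant draws the decoys and uses $P=P_{\bar z}$. The colluders use $Q=|\mathcal L|^{-1}\sum_{z\in\mathcal L}P_z$.

Apply Lemma 6 to $\xi_j=x_j-p$ and $Z=\hat p-\bar z$. By (4),
$$\mathbb E\|Z\|_p^2\le A_0\Big(\frac1c-\frac1N\Big)=\frac{A_0b+o(1)}c .$$
Let $\tilde p$ be the average of $x_1,\dots,x_c$ with weights proportional to $1/c-\beta_j$. For some $\delta=o(c^{-1/5})$,
$$\tilde p-\bar z=(1+\delta)\Big(Z-\sum_j\beta_j\xi_j\Big)+\delta(\bar z-p).$$
W.h.p. $\|\bar z-p\|_p\le c^{-1/2}\ln c$. After rounding $\tilde p$ to $\mathcal L$, we obtain $\|\tilde p-\bar z\|_p^2\le(A_0b+o(1))/c$.

By the inequalities of Hoeffding and Markov, w.h.p. $\tilde p_i$ and $\bar z_i$ are within $c^{-1/5}$ of $p_i$ at all but $m/c^3$ indices. Equations (3) and (5) and Lemmas 2 and 3 then give, w.h.p.,
$$\ln\frac{P(Y^*)}{Q(Y^*)}\le(A_0b+o(1))\frac m{2c}.$$
With Lemma 4, this proves item 1.

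*Step 3: bias-based codes.* The colluders now use $Q=P_{\hat p}$. The informant takes for $P$ the average of $P_{\bar z}$ over all $n'^d$ choices of decoys. After selecting $Y^*$, he draws the decoys from their conditional law given $Y^*$, and computes $Y$. This reproduces the ideal experiment, in which we now work.

For a subset $S$ of the decoy pools, let $V_S$ be the law of $Y^*$ given $K$, the colluders' codewords and the codewords of the decoys in $S$.

Condition on $K$, the pools, the $N$ users, their codewords and $Y^*$. All the other codewords remain i.i.d. with law $\nu_K$. Consider a choice of decoys that agrees with the true one exactly on $S$. The probability that it assigns to $Y^*$ has conditional mean $V_S(Y^*)$, and there are at most $n'^{d-|S|}$ such choices. Since $x\mapsto x^\theta$ is concave and subadditive,
$$\mathbb E\Big(\frac{P(Y^*)}{Q(Y^*)}\Big)^\theta\le\sum_Sn'^{-\theta|S|}\ \mathbb E\Big(\frac{V_S(Y^*)}{Q(Y^*)}\Big)^\theta. \tag{9}$$

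Fix $S$ and $K$. The indices are independent, so $V_S$ is a product law and the last expectation factorizes. Let $z$ be obtained from $\bar z$ by replacing the codewords of the decoys outside $S$ by $p$. The $i$-th parameter of $V_S$ is $\mathbb E_\zeta\,g(z_i+\zeta)$, where $\zeta=\bar z_i-z_i$ is centered and sub-Gaussian with variance parameter $O(1/c)$. By Taylor's formula and item 1 of Lemma 2, this parameter differs from $g(z_i)$ by at most
$$\tfrac12\Lambda^2\,\mathbb E\big[\zeta^2e^{\Lambda|\zeta|}\big]\min\{g(z_i),1-g(z_i)\}=O(\Lambda^2/c)\,g(z_i)(1-g(z_i)).$$

Suppose that $z_i$ and $\hat p_i$ are within $c^{-1/5}$ of $p_i$. By (3) and Lemma 2, the $i$-th log-likelihood ratio of $V_S$ to $Q$ is then $o(1)$, with second moment at most
$$(1+o(1))\Big(\sqrt{J(p_i)}\,|z_i-\hat p_i|+O(\Lambda^2/c)\Big)^2 .$$
The opposite case has probability $e^{-\Omega(c^{3/5})}$, and the ratio is always bounded by $\Lambda$. Furthermore,
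$$\mathbb E(z_i-\hat p_i)^2=p_i(1-p_i)\Big(\frac{d^2}{cN^2}+\frac{|S|}{N^2}\Big).$$
We have $d/N\to b$ and $\theta\ge1/\ln c$. Lemma 3(i) therefore gives, uniformly in $S$,
$$\mathbb E\Big(\frac{V_S(Y^*)}{Q(Y^*)}\Big)^\theta\le\exp\Big(\theta\Big[\frac{A_0m}2\Big(\frac{b^2}c+\frac{|S|}{N^2}\Big)+o\Big(\frac mc\Big)\Big]\Big).$$

The sum (9) has $2^d$ terms, and $(d+\ln c)/\theta=o(m/c)$. By Markov's inequality, w.h.p.
$$\ln\frac{P(Y^*)}{Q(Y^*)}\le\max_{0\le s\le d}\Big\{\frac{A_0m}2\Big(\frac{b^2}c+\frac s{N^2}\Big)-s\ln n'\Big\}+o\Big(\frac mc\Big).$$
The maximum is reached at $s=0$ or $s=d$. We have $d/N^2\sim ab/c$, $d\ln n'\sim(b/a)\,c\ln n$ and $b^2+ab=b$. The bound thus equals
$$\big(\max\{A_0\mu b^2,\ A_0\mu b-b/a\}+o(1)\big)\,c\ln n .$$
Lemma 4 and $A_0<A$ prove item 2. ∎
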